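\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\SF}{\mathcal S(F)}
\newcommand{\mix}{\mathsf a}
\newcommand{\worst}{\sup_{\mathcal S(F),\,t\ge0}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{On Lorden's Inequality for Stationary Inter-renewal Times\\ with Arbitrary Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how large the mean forward recurrence time can be when only the marginal law $F$ of the positive inter-renewal times is known. If $F$ has finite mean $\mu$, we prove that the supremum over all times and all stationary sequences with marginal $F$ lies between $\Lambda(F)$ and $\Lambda(F)+\mu/2$. Here $\Lambda(F)$ is the integral of the inverse Lorenz curve of $F$, evaluated at the equilibrium tail. Thus a Lorden-type bound holds under every stationary dependence if and only if $\Lambda(F)<\infty$. We obtain corresponding results for the age, for higher moments and for tails. Without stationarity, no marginal law with unbounded support guarantees a uniform bound. For exponential marginals the worst-case tail exponent is exactly halved. For Pareto marginals of Lomax type the classical threshold $\alpha>2$ becomes $\alpha>3$, and for $2<\alpha<3$ the critical exponent of strong mixing is $1/(\alpha-1)$.
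\end{abstract}

\section{Introduction}

In queueing and reliability models the law of a single inter-renewal time is often known much better than the dependence between successive times. Lorden's inequality bounds the mean forward recurrence time, uniformly in time, through that law alone, but it assumes independence. Kalimulina and Zverkina \cite{KZ25} obtain a bound for dependent times whose distribution functions lie between two comparison laws $G$ and $\Phi$. They use two hypotheses on the joint law: a representation $\xi_i=\min\{\zeta_i,\theta_i\}$ with an i.i.d.\ sequence $(\zeta_i)$ independent of $(\theta_i)$, and a domination condition (RD) on the renewal measure. We ask what the marginal comparison gives when both hypotheses are removed.

The answer depends on stationarity. Let $F$ have finite mean $\mu$, Lorenz curve $L$ and equilibrium tail $\overline F_e$, and put
\[
\Lambda(F):=\int_0^\infty L^{-1}\bigl(\overline F_e(x)\bigr)\,dx .
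\]
The main result, Theorem~\ref{thm:main}, states that the forward recurrence time $W_t$ of a process started at a renewal epoch satisfies
\[
\Lambda(F)\le \worst \E W_t\le \Lambda(F)+\frac{\mu}{2},
\]
where $\SF$ is the class of all stationary sequences with marginal $F$. Corollary~\ref{cor:comparison} turns this into a necessary and sufficient condition on the pair $(G,\Phi)$. Theorem~\ref{thm:nonstationary} shows that stationarity cannot be dropped for any $F$ with unbounded support. Theorem~\ref{thm:mixing} gives moment and mixing conditions under which $\E W_t$ stays bounded even if $\Lambda(F)=\infty$.

We then revisit three benchmarks of \cite{KZ25}, keeping the marginal law and allowing any stationary dependence. For the exponential law of rate $\lambda$, Lorden's constant $2/\lambda$ is no longer valid, but $3/\lambda$ is. For a mixed law bounded away from zero, the second moment still suffices. For the Pareto law the threshold moves from $\alpha>2$ to $\alpha>3$, because many short intervals can all be placed at the same distance before one long interval.

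Section~\ref{sec:classical} fixes notation and discusses earlier work. Section~\ref{sec:framework} develops the transport estimates and the constructions behind the upper and lower bounds. The main theorem and its complements are proved in Section~\ref{sec:main}. The benchmarks are treated in Section~\ref{sec:examples} and tabulated in Appendix~\ref{app:table}.

\section{Classical Lorden's inequality and the stationary setting}\label{sec:classical}

\subsection{Recurrence times and the classical bound}

Throughout, $F$ is a law on $(0,\infty)$ with mean $\mu<\infty$. We identify it with its distribution function and write $\overline F=1-F$. For inter-renewal times $\xi_1,\xi_2,\ldots$, each with law $F$, let $S_0=0$ and $S_n=\xi_1+\dots+\xi_n$.

\begin{definition}[Recurrence times]
With $N_t:=\sup\{n:S_n\le t\}$, the \emph{forward recurrence time} and the \emph{age} are
\[
W_t:=S_{N_t+1}-t,\qquad B_t:=t-S_{N_t}.
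\]
\end{definition}

\begin{theorem}[Lorden's inequality \cite{Lorden}]
If the $\xi_i$ are independent, then $\sup_{t\ge0}\E W_t\le \E\xi_1^2/\mu$.
\end{theorem}

\begin{remark}[Earlier work]
Other proofs and higher-moment versions for i.i.d.\ increments appear in \cite{CN,Chang,KK}. There are extensions to independent summands with different laws \cite{Spouge} and to random environments \cite{Svensson}. The comparison scheme that prompts our question is that of \cite{KZ19,KZ25}. For stationary increments, renewal limit theorems are developed in \cite{Berbee,Lalley}, and first passage under $m$-dependence is studied in \cite{Janson,AH}. Extremal problems with fixed marginals are classical for maxima and for sums of a fixed number of terms \cite{LR,Ruschendorf}; see also \cite{LT}. We know of no earlier treatment of that extremal problem for recurrence times.
\end{remark}

We write $X_1,X_2,\ldots$ for an i.i.d.\ sequence with law $F$ and $T_n$ for its partial sums. We shall use Blackwell's theorem \cite[Ch.~XI]{Feller}. If $F$ is non-arithmetic, then $\sum_n\PP\{T_n\in[y,y+\varepsilon]\}\to\varepsilon/\mu$ as $y\to\infty$, for each $\varepsilon>0$. If $F$ is arithmetic with span $d$, then $\sum_n\PP\{T_n=jd\}\to d/\mu$ as $j\to\infty$.

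\subsection{The Lorenz curve and the extremal law}

Let $F^{-1}$ be the quantile function and $x^*\le\infty$ the right endpoint of the support. Set
\[
I(u):=\int_0^uF^{-1}(v)\,dv,\qquad
H(x):=\E(\xi_1-x)^+=\int_x^\infty\overline F(y)\,dy .
\]
Thus $L=I/\mu$ and $\overline F_e=H/\mu$. The function $I$ is a convex increasing bijection from $[0,1]$ onto $[0,\mu]$. The Hardy--Littlewood rearrangement bound states that, for every event $A$,
\begin{equation}\label{eq:HL}
\E[\xi_i;A]\ge I(\PP(A)).
\end{equation}
In particular $nI(\PP\{S_n\le t\})\le t$, so $S_n\to\infty$ almost surely under any dependence.

\begin{definition}[Extremal law]
Let
\[
p(x):=I^{-1}(H(x))=L^{-1}(\overline F_e(x)),\qquad x\ge0,
\]
and let $Z$ be a random variable with $\PP\{Z>x\}=p(x)$. Then $\Lambda(F)=\E Z$.
\end{definition}

The function $p$ is a continuous decreasing bijection from $[0,x^*)$ onto $(0,1]$. We denote its inverse by $w$, so that $Z$ has the law of $w(U)$ with $U$ uniform on $(0,1)$. Since $I(u)\le\mu u$, we have $p\ge H/\mu$, and therefore
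\begin{equation}\label{eq:Zmoment}
\E Z^\ell\ge\frac{\E\xi_1^{\ell+1}}{(\ell+1)\mu},\qquad \ell>0 .
\end{equation}

\subsection{Stationary inter-renewal sequences}

\begin{definition}[The class $\SF$]
The class $\SF$ consists of all strictly stationary sequences $(\xi_n)_{n\in\mathbb Z}$ with marginal law $F$. The strong mixing coefficients of such a sequence are
\[
\mix(n):=\sup\bigl\{|\PP(A\cap A')-\PP(A)\PP(A')|:\ A\in\sigma(\xi_i,\,i\le0),\ A'\in\sigma(\xi_i,\,i\ge n)\bigr\}.
\]
The sequence is \emph{strongly mixing} if $\mix(n)\to0$.
\end{definition}

We keep $S_0=0$ and define $S_n$ for all $n\in\mathbb Z$ by $S_n-S_{n-1}=\xi_n$. Then $W_t$ and $B_t$ are defined for all real $t$. Their laws depend on $t$, since there is an epoch at the origin. The reversed sequence $\xi_n'=\xi_{1-n}$ belongs to $\SF$, has the same mixing coefficients, and has epochs $S_n'=-S_{-n}$. Hence
\begin{equation}\label{eq:reversal}
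B_t\le\lim_{s\uparrow t}B_s=W'_{-t}.
\end{equation}

\section{Transport estimates and constructions with a prescribed marginal}\label{sec:framework}

\subsection{A mass-transport estimate}

Let $f(n,m)\ge0$ be measurable functions of a stationary sequence, such that shifting the sequence amounts to shifting both indices. Then $\E f(0,m)=\E f(-m,0)$, and so
\begin{equation}\label{eq:MTP}
\E\sum_{m}f(0,m)=\E\sum_nf(n,0).
\end{equation}
This is the mass-transport principle \cite{BLPS}, a relative of the exchange formula of Palm calculus \cite{BB}.

\begin{lemma}[Transport estimate]\label{lem:transport}
For every sequence in $\SF$ and all $t\in\mathbb R$, $x\ge0$ and integers $k\ge1$,
\begin{align}
\E\int_0^{S_k}\mathbf 1\{W_{t+s}>x\}\,ds&=kH(x),\label{eq:T1}\\
\E[S_k;\,W_t>x+S_k]&\le kH(x),\label{eq:T2}\\
\PP\{x<W_t\le x+S_k\}&\le k\overline F(x).\label{eq:T3}
\end{align}
\end{lemma}

\begin{proof}
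The set $\{s:W_s>x\}$ is the disjoint union of the possibly empty intervals $[S_m,S_{m+1}-x)$. Let $f(n,m)$ be the length of
\[
[S_n+t,S_{n+k}+t)\cap[S_m,S_{m+1}-x).
\]
Each real number lies in exactly $k$ of the intervals $[S_n+t,S_{n+k}+t)$. Thus $\sum_nf(n,0)=k(\xi_1-x)^+$, and \eqref{eq:MTP} gives \eqref{eq:T1}.

For $s\ge0$ we have $W_{t+s}\ge W_t-s$. On $\{W_t>x+S_k\}$ the integral in \eqref{eq:T1} therefore equals $S_k$, which gives \eqref{eq:T2}.

For \eqref{eq:T3}, take
\[
f(n,m)=\mathbf 1\{\xi_{m+1}>x,\ \ S_n+t<S_{m+1}-x\le S_{n+k}+t\}.
\]
On the event in \eqref{eq:T3} we have $f(0,N_t)=1$, while $\sum_nf(n,0)=k\mathbf 1\{\xi_1>x\}$ always. Apply \eqref{eq:MTP} again.
\end{proof}

\subsection{Stationary sequences built from words}

\begin{definition}[Words and letter measures]
A \emph{word} is a finite nonempty sequence $\omega=(y_1,\ldots,y_n)$ of positive numbers, called letters. We write $|\omega|=n$ and $D(\omega)=y_1+\dots+y_n$. Its \emph{residuals} are
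\[
r_i(\omega):=y_n-(y_1+\dots+y_{i-1}),\qquad 1\le i\le n.
\]
The \emph{letter measure} of a measure $\nu$ on words is $\overline\nu:=\int\sum_i\delta_{y_i}\,\nu(d\omega)$.
\end{definition}

If $\overline\nu\le F$, then $\nu$ has mass at most one, and adding one-letter words according to $F-\overline\nu$ makes the letter measure equal to $F$. When $\overline\nu=F$, choose a word with the probability law $|\omega|\,\nu(d\omega)$ and give the index $1$ to a uniformly chosen letter. The word can be extended to a member of $\SF$ in two ways. The \emph{periodic sequence} repeats it in both directions. The \emph{regenerative sequence} attaches, on both sides, independent words with law proportional to $\nu$.

Suppose a word is translated so that its beginning falls on the beginning of its last letter. The beginning of the $i$th letter then has forward recurrence time $r_i$, provided $r_i>0$. The required translation varies with the word, whereas $t$ must be deterministic. The next lemma shows that a single $t$ can serve all words with arbitrarily small loss.

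\begin{lemma}[Synchronisation]\label{lem:sync}
Let $\overline\nu\le F$. Let $g:\mathbb R\to[0,\infty)$ be nondecreasing, left-continuous and zero on $(-\infty,0]$. If
\[
M<\int\sum_ig(r_i(\omega))\,\nu(d\omega),
\]
then $\E g(W_t)>M$ for some $t>0$ and some sequence in $\SF$. The same is true with $t<0$.
\end{lemma}

\begin{proof}
By monotone convergence there are $\varepsilon\in(0,1)$ and $K<\infty$ such that the restriction $\nu_0$ of $(1-\varepsilon)\nu$ to $\{D\le K\}$ satisfies
\begin{equation}\label{eq:trunc}
\int\sum_ig(r_i-\varepsilon)\,d\nu_0>M.
\end{equation}
Put $\mathbb T=d\mathbb Z$ if $F$ is arithmetic with span $d$, and $\mathbb T=\mathbb R$ otherwise. For $\nu$-almost every word, all letters belong to $\mathbb T$.

\emph{Step 1: filler words.} By Blackwell's theorem there are $\kappa,f_0>0$ such that $\sum_{n\ge1}\PP\{T_n\in J\}\ge\kappa$ for every closed interval $J\subset[f_0,\infty)$ of length $\varepsilon$ that meets $\mathbb T$. Let $f_1=f_0+K+1$. For such an interval $J\subset[f_0,f_1]$, let $\rho_J$ be the probability measure on words proportional to
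\[
\sum_{n\ge1}\PP\{(X_1,\ldots,X_n)\in\cdot\,,\ T_n\in J\}.
\]
For $i\le n$ we have $\PP\{X_i\in A,\,T_n\le f_1\}\le F(A)\PP\{T_{n-1}\le f_1\}$. Hence
\[
\overline\rho_J\le CF,\qquad C:=\kappa^{-1}\sum_{n\ge1}n\,\PP\{T_{n-1}\le f_1\}.
\]
The constant is finite because $\PP\{T_n\le f_1\}\le e^{f_1}(\E e^{-X_1})^n$.

\emph{Step 2: choice of the period.} Take $t\in\mathbb T$ of either sign, with $|t|$ large. For $\omega=(y_1,\ldots,y_n)$ with $D(\omega)\le K$, put $h=y_1+\dots+y_{n-1}$. The numbers $\Pi$ satisfying
\begin{equation}\label{eq:period}
t-\operatorname{sgn}(t)\,\Pi\in[h,h+\varepsilon]
\end{equation}
form a closed interval of length $\varepsilon$ with an endpoint $|t-h|\in\mathbb T$. Let $k(\omega)$ be the largest integer $k$ for which this interval, translated by $-kD(\omega)$, lies in $[f_0,\infty)$. Denote the translated interval by $J(\omega)$. It meets $\mathbb T$ and lies in $[f_0,f_1]$. Moreover $k(\omega)\to\infty$ as $|t|\to\infty$, uniformly in $\omega$.

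Form a long word from $k(\omega)$ copies of $\omega$ followed by a filler $\phi$. Let $\nu_1$ be the resulting image of the measure
\[
k(\omega)^{-1}\,\nu_0(d\omega)\,\rho_{J(\omega)}(d\phi).
\]
The duration $\Pi$ of the long word satisfies \eqref{eq:period}. For large $|t|$,
\[
\overline\nu_1\le(1-\varepsilon)F+\frac{C}{\inf_\omega k(\omega)}\,F\le F.
\]
Complete $\nu_1$ by one-letter words and take the periodic sequence.

\emph{Step 3: the recurrence times.} By \eqref{eq:period}, translation by $t$ agrees modulo the period with translation by $h+\delta$, where $0\le\delta\le\varepsilon$. It sends the beginning of the $i$th letter of a copy of $\omega$ to the point at distance $y_1+\dots+y_{i-1}+\delta$ after the beginning of the last letter of that copy. If this $i$th letter has index $1$ and $r_i>\varepsilon$, then $W_t=r_i-\delta$. So $g(W_t)\ge g(r_i-\varepsilon)$, and this is trivially true also when $r_i\le\varepsilon$. Summation over the $k(\omega)$ copies cancels the factor $k(\omega)^{-1}$, and \eqref{eq:trunc} gives $\E g(W_t)>M$.
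\end{proof}

The regenerative sequence will supply mixing examples. The following estimate is standard. We include the renewal coupling argument, in the manner of \cite{Lindvall}.

\begin{lemma}[Mixing of the regenerative sequence]\label{lem:regen}
Let $\overline\nu=F$ and $\nu\{|\omega|=1\}>0$. Then the regenerative sequence is strongly mixing. If $0<\theta\le1$ and $\int|\omega|^{1+\theta}\,d\nu<\infty$, then $\mix(n)=O(n^{-\theta})$.
\end{lemma}

\begin{proof}
Take two independent copies. Let $Y,Y'$ be their first nonnegative indices at which a word ends, and let $\tau$ be the first nonnegative index at which a word ends in both. Replace the letters of the second copy after $\tau$ by those of the first. The result has the original law and is independent of the letters of the first copy with indices at most $0$. Hence $\mix(n)\le\PP\{\tau\ge n\}$.

Put $\Delta_0=|Y-Y'|$. While $\Delta_i>0$, add words to the lagging copy until it reaches or passes the other, and call the excess $\Delta_{i+1}$. Once $\Delta_i=0$, let all later terms be zero. Then $\tau\le\min\{Y,Y'\}+\sum_i\Delta_i$.

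The renewal sequence of the word sizes is positive and has a positive limit, so it is bounded below by some $\kappa>0$. Thus $\PP\{\Delta_i>0\mid Y,Y'\}\le(1-\kappa)^i$. By Wald's identity and the elementary renewal theorem, the mean excess over a level $j$ is $o(j)$, and hence at most $j/2+C$. Consequently
\[
\E[\Delta_{i+1}\mid Y,Y']\le\tfrac12\E[\Delta_i\mid Y,Y']+C(1-\kappa)^i,
\]
and $\E[\tau\mid Y,Y']\le2(Y+Y')+2C/\kappa$. In particular $\tau<\infty$ almost surely. Since $\PP\{Y=j\}=\nu\{|\omega|>j\}$, the moment assumption gives $\E Y^\theta<\infty$. Jensen's inequality then gives $\E\tau^\theta<\infty$, and Markov's inequality completes the proof.
\end{proof}

\subsection{Extremal words}

We now divide the whole of $F$ into words, each consisting of a run of short letters followed by one long letter. The shortest letters are assigned to the largest residuals.

\begin{lemma}[Extremal words]\label{lem:words}
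Let $F$ be nondegenerate. There are $c\in(0,x^*)$ and a measure $\nu$ on words with $\overline\nu=F$ such that
\[
\int\sum_ig(r_i)\,d\nu\ge\E g(Z)
\]
for $g(y)=(y^+)^\ell$ with $\ell\ge1$, and for $g=\mathbf 1_{(x,\infty)}$ with $x\ge c$.
\end{lemma}

\begin{proof}
The function $w$ decreases continuously from $x^*$ to $0$. The function $F^{-1}$ is positive and nondecreasing, with $F^{-1}(0+)<x^*$. Hence
\[
u_*:=\sup\{u\in(0,1):F^{-1}(u)\le w(u)\}\in(0,1).
\]
With $c=w(u_*)$, we have $F^{-1}\le c$ on $(0,u_*)$ and $F^{-1}\ge c$ on $(u_*,1)$. For $c<y<x^*$ define
\[
a(y):=F^{-1}(p(y)),\qquad s(y):=\int_c^y\frac{dy'}{a(y')}.
\]
The function $a$ is positive, nonincreasing and at most $c$. The identity $H(y)=I(p(y))$ says that $p$ maps the measure $\overline F(y)\,dy$ on $(c,x^*)$ to $F^{-1}(u)\,du$ on $(0,u_*)$. Therefore, for measurable $\psi\ge0$,
\begin{equation}\label{eq:change}
\int_c^{x^*}\psi(y)\frac{\overline F(y)}{a(y)}\,dy=\int_0^{u_*}\psi(w(u))\,du .
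\end{equation}

Given $(u,v)\in(u_*,1)\times(0,1)$, put $z=F^{-1}(u)$ and
\[
\mathcal E:=\{y\in(c,z):s(y)\in v+\mathbb Z\}.
\]
Averaging over $v$ gives
\begin{equation}\label{eq:avgv}
\int_0^1\sum_{e\in\mathcal E}\psi(e)\,dv=\int_c^z\frac{\psi(y)}{a(y)}\,dy .
\end{equation}
For $y>c$, the set of $u\in(u_*,1)$ with $F^{-1}(u)>y$ has measure $\overline F(y)$. Integrating \eqref{eq:avgv} and using \eqref{eq:change}, we obtain
\begin{equation}\label{eq:avguv}
\int_{u_*}^1\int_0^1\sum_{e\in\mathcal E}\psi(e)\,dv\,du=\int_0^{u_*}\psi(w(u))\,du .
\end{equation}
The choice $\psi=1$ shows that $\mathcal E$ is finite for almost every $(u,v)$. List its elements as $e_1>\dots>e_m$, where $m\ge0$. Let $\nu$ be the image of Lebesgue measure under
\[
(u,v)\longmapsto\bigl(a(e_1),\ldots,a(e_m),z\bigr).
\]
Since $a(w(u))=F^{-1}(u)$, formula \eqref{eq:avguv} shows that the letters $a(e_i)$ account for exactly the quantile levels in $(0,u_*)$. The last letters account for the levels in $(u_*,1)$. Thus $\overline\nu=F$.

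For $i<m$, monotonicity of $a$ gives
\[
1=s(e_i)-s(e_{i+1})\le\frac{e_i-e_{i+1}}{a(e_i)}.
\]
Hence, for $i\le m$,
\[
r_i=z-\sum_{j<i}a(e_j)\ge z-(e_1-e_i)\ge e_i .
\]
By \eqref{eq:avguv}, these residuals contribute at least $\int_0^{u_*}g(w(u))\,du$. For $g=\mathbf 1_{(x,\infty)}$ with $x\ge c$, this already equals $\E g(Z)$.

For the last residual, \eqref{eq:avgv} with $\psi=a$ gives
\[
\int_0^1r_{m+1}\,dv=z-(z-c)=c.
\]
If $g(y)=(y^+)^\ell$, then by Jensen's inequality the last residuals contribute at least $(1-u_*)g(c)\ge\int_{u_*}^1g(w(u))\,du$. Adding the two contributions proves the claim.
\end{proof}

\section{Lorden's inequality under arbitrary stationary dependence}\label{sec:main}

\subsection{Two-sided bounds and the integral criterion}

In this section $R$ denotes either the forward recurrence process $W$ or the age process $B$. Infinite values are allowed in the inequalities.

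\begin{theorem}[Worst-case recurrence times for a given marginal]\label{thm:main}
Let $F$ be any law on $(0,\infty)$ with finite mean $\mu$.
\begin{enumerate}
\item The worst-case mean satisfies
\begin{equation}\label{eq:mean}
\Lambda(F)\le\worst\E R_t\le\Lambda(F)+\frac\mu2 .
\end{equation}
\item There is $c=c(F)<\infty$ such that
\begin{equation}\label{eq:tail}
p(x)\le\worst\PP\{R_t>x\}\le p(x)+\overline F(x),
\end{equation}
the lower bound for $x\ge c$ and the upper bound for all $x\ge0$.
\item For every $\ell\ge1$,
\begin{equation}\label{eq:moments}
\E Z^\ell\le\worst\E R_t^\ell\le\E Z^\ell+\E\xi_1^\ell .
\end{equation}
\item Let $\ell\ge1$. Every sequence in $\SF$ has $\sup_{t\ge0}\E R_t^\ell<\infty$ if and only if $\E Z^\ell<\infty$. If $\E Z^\ell=\infty$, boundedness fails for some strongly mixing sequence in $\SF$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Upper bounds.} By \eqref{eq:reversal} it suffices to treat $W_t$ for all real $t$. Inequalities \eqref{eq:HL} and \eqref{eq:T2}, with $k=1$, give
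\[
\PP\{W_t>x+\xi_1\}\le I^{-1}(H(x))=p(x).
\]
Adding \eqref{eq:T3} proves the upper bound in \eqref{eq:tail}. Integration against $\ell x^{\ell-1}\,dx$ proves the one in \eqref{eq:moments}.

For the mean, let $U$ be uniform on $(0,1)$ and independent of the sequence, and put $W^*=W_{t+U\xi_1}$. Identity \eqref{eq:T1} with $k=1$ reads
\[
\E[\xi_1;W^*>x]=H(x).
\]
By \eqref{eq:HL}, $\PP\{W^*>x\}\le p(x)$, so $\E W^*\le\Lambda(F)$. Since $W_t\le W^*+U\xi_1$, the upper bound in \eqref{eq:mean} follows.

\emph{Lower bounds.} If $F$ is degenerate, then $\sup_{t\ge0}R_t=\mu$ and $Z$ is uniform on $(0,\mu)$, so the bounds hold with $c=\mu$. Otherwise let $g$ be as in Lemma~\ref{lem:words} and let $M<\E g(Z)$. Lemmas~\ref{lem:words} and~\ref{lem:sync} give a sequence in $\SF$ and $t>0$ with $\E g(W_t)>M$. This proves the three lower bounds for $W$.

The same lemmas give a sequence $(\xi'_n)$ and $t>0$ with $\E g(W'_{-t})>M$. The function $g$ is lower semicontinuous. For the reversed sequence, \eqref{eq:reversal} and Fatou's lemma yield $\liminf_{s\uparrow t}\E g(B_s)>M$. This proves the lower bounds for $B$.

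\emph{The criterion.} If $\E Z^\ell<\infty$, the right-hand side of \eqref{eq:moments} is finite by \eqref{eq:Zmoment}. Suppose $\E Z^\ell=\infty$. By \eqref{eq:moments} and monotone convergence, for each $j\ge2$ there are a sequence $\xi^{(j)}\in\SF$, a time $t_j\ge0$ and an integer $k_j\ge1$ for which
\[
\E[R_{t_j}^\ell;\,S_{k_j}>t_j]>4^j .
\]
The variable under this expectation depends only on the first $k_j$ terms. Regard $F$ as a measure on one-letter words, and set
\[
\nu=\frac12F+\sum_{j\ge2}\frac{2^{-j}}{2k_j}\,\mathrm{Law}\bigl(\xi^{(j)}_1,\ldots,\xi^{(j)}_{2k_j}\bigr).
\]
Then $\overline\nu=F$, and the regenerative sequence is strongly mixing by Lemma~\ref{lem:regen}. With probability $2^{-j-1}$, the index $1$ falls in the first half of a word drawn from the $j$th term. On that event $(\xi_1,\ldots,\xi_{k_j})$ has the law of $(\xi^{(j)}_1,\ldots,\xi^{(j)}_{k_j})$. Hence $\E R_{t_j}^\ell\ge2^{j-1}$ for all $j\ge2$.
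\end{proof}

\begin{remark}[Precision of the mean bound]
By \eqref{eq:Zmoment}, $\Lambda(F)\ge\E\xi_1^2/(2\mu)\ge\mu/2$. The two sides of \eqref{eq:mean} therefore differ by a factor of at most two, and their ratio tends to one as $\Lambda(F)/\mu\to\infty$. For degenerate $F$ the upper bound is an equality, so the coefficient $1/2$ cannot be reduced. For general $F$ we do not locate the supremum within the interval.
\end{remark}

\subsection{Consequences for the two-sided comparison scheme}

Let $G\ge\Phi$ be distribution functions on $(0,\infty)$, and let $\zeta$ have law $\Phi$ and finite mean. Subscripts indicate the law from which $I$ and $H$ are formed. With the convention $I_G^{-1}(y)=1$ for $y\ge I_G(1)$, put
\[
\Lambda(G,\Phi):=\int_0^\infty I_G^{-1}\bigl(H_\Phi(x)\bigr)\,dx .
\]

\begin{corollary}[Criterion under marginal comparison]\label{cor:comparison}
Every stationary sequence whose marginal satisfies $G\ge F\ge\Phi$ obeys, for $t,x\ge0$,
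\[
\PP\{R_t>x\}\le1-\Phi(x)+I_G^{-1}\bigl(H_\Phi(x)\bigr),\qquad
\E R_t\le\Lambda(G,\Phi)+\frac{\E\zeta}{2}.
\]
If $\Lambda(G,\Phi)=\infty$, then some strongly mixing stationary sequence with $G\ge F\ge\Phi$ has $\sup_{t\ge0}\E R_t=\infty$.
\end{corollary}

\begin{proof}
We have $I_F\ge I_G$, $H_F\le H_\Phi$ and $\mu\le\E\zeta$, so the bounds follow from Theorem~\ref{thm:main}. For the converse, let $F^{-1}$ equal $G^{-1}$ on $(0,1/2]$ and $\Phi^{-1}$ on $(1/2,1)$. Then $G\ge F\ge\Phi$, and $I_F^{-1}(H_F(x))=I_G^{-1}(H_\Phi(x))$ for all large $x$. Thus $\Lambda(F)=\infty$, and Theorem~\ref{thm:main}(4) applies.
\end{proof}

\begin{remark}[Relation to renewal-measure domination]
The corollary covers sequences for which (RD) is impossible. If all $\xi_n$ equal one exponential variable, then $\E N_t=\E\lfloor t/\xi_1\rfloor=\infty$ for every $t>0$, although $\Lambda(F)<\infty$ by Proposition~\ref{prop:exp} below. The theorem of \cite{KZ25} allows non-stationary sequences, so neither result contains the other.
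\end{remark}

\subsection{The role of stationarity}

If $F$ has bounded support, then $W_t\le x^*$ under any dependence. Without stationarity, this is the only case in which the marginal law suffices.

\begin{theorem}[Failure without stationarity]\label{thm:nonstationary}
If $F$ has finite mean and unbounded support, there is a sequence $(\xi_n)_{n\ge1}$, each term with law $F$, such that $\sup_{t\ge0}\E W_t=\infty$.
\end{theorem}

\begin{proof}
Choose $K$ with $p(K)+\overline F(K)\le1/4$. For $t\ge K$ let
\[
\sigma:=\min\{n:T_n>t-K\},\qquad q_n:=\PP\{\sigma=n\},\qquad Q_n:=\PP\{\sigma\le n\}.
\]
By \eqref{eq:tail}, applied to $(X_n)$, we have $\PP\{T_\sigma\le t\}\ge3/4$. Conditioning on $X_n$ gives
\[
q_n\le(1+\mu)\sup_y\PP\{y<T_{n-1}\le y+1\}.
\]
For nondegenerate $F$ the last supremum is $O(n^{-1/2})$, by the Kolmogorov--Rogozin inequality \cite{Petrov}. Also $q_n\to0$ as $t\to\infty$ for each fixed $n$. Hence $\max_nq_n\to0$ as $t\to\infty$.

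Fix $z>K$, put $\gamma=\overline F(z)\in(0,1)$, and let $F_z$ be $F$ conditioned on $(z,\infty)$. Choose $t\ge K$ with $\max_nq_n\le\gamma/4$. Call $n$ \emph{good} if $0<q_n\le\gamma Q_n$. If $q_n>0$ and $n$ is not good, then $Q_n<1/4$. So $\sigma$ is good with probability at least $3/4$.

Set $\xi_n=X_n$ for $n\le\sigma$. Given $(X_i)$, draw the variables $\xi_{n+1}$, $n\ge\sigma$, independently with laws
\[
\begin{cases}
F_z,& n\text{ good},\ \sigma=n,\\[1mm]
(Q_nF-q_nF_z)/(Q_n-q_n),& n\text{ good},\ \sigma<n,\\[1mm]
F,& n\text{ not good}.
\end{cases}
\]
The middle expression is a probability measure because $F_z\le F/\gamma$ as measures. Given $\{\sigma\le n\}$, the variable $\xi_{n+1}$ has law $F$ by construction. Given $\{\sigma>n\}$, it equals $X_{n+1}$, which is independent of that event. Thus every $\xi_n$ has law $F$.

With probability at least $1/2$, the index $\sigma$ is good and $t-K<S_\sigma\le t$. On that event $W_t>z-K$, so $\E W_t\ge(z-K)/2$. As $z$ is arbitrary, for each $j\ge1$ there is a sequence with $\sup_t\E W_t\ge4^j$. Their mixture with weights $2^{-j}$ has the required property.
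\end{proof}

\subsection{The effect of a mixing rate}

By Theorem~\ref{thm:main}(4), strong mixing alone does not change the criterion. A polynomial mixing rate does, and it removes the need for any assumption on $F$ near zero.

\begin{theorem}[Lorden-type bound under strong mixing]\label{thm:mixing}
Let $0<\theta\le1$. If a sequence in $\SF$ satisfies
\[
\E\xi_1^{1+1/\theta}<\infty\qquad\text{and}\qquad\sum_{n\ge1}n^{\theta-1}\mix(n)<\infty,
\]
then $\sup_{t\ge0}\E R_t<\infty$. In particular, a finite second moment suffices when the mixing coefficients are summable.
\end{theorem}

\begin{proof}
Again it suffices to bound $\E W_t$ for real $t$. Let $Y_i=\min\{\xi_i,1\}$ and $m=\E Y_1>0$. Writing $Y_i=\int_0^1\mathbf 1\{\xi_i>y\}\,dy$ shows that $|\operatorname{Cov}(Y_0,Y_j)|\le\mix(j)$. Hence
\[
\operatorname{Var}(Y_1+\dots+Y_n)\le n+2n\sum_{j\le n}\mix(j)\le Cn^{2-\theta},
\]
and Chebyshev's inequality gives $\PP\{S_n\le mn/2\}=O(n^{-\theta})$. If $S_{3n}\le mn/2$, then both $S_n$ and $S_{3n}-S_{2n}$ are at most $mn/2$. Therefore
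\[
\PP\{S_{3n}\le mn/2\}\le C'n^{-2\theta}+\mix(n).
\]
By \eqref{eq:T2} with $k=3n$, the event $\{W_t>x+S_{3n},\ S_{3n}>mn/2\}$ has probability at most $6H(x)/m$. Together with \eqref{eq:T3}, this yields
\[
\PP\{W_t>x\}\le3n\overline F(x)+\frac{6H(x)}{m}+C'n^{-2\theta}+\mix(n).
\]
Take $n=\lceil x^{1/\theta}\rceil$ and integrate over $x\ge1$. The first two terms are integrable by the moment assumption, since $1+1/\theta\ge2$. The third is $O(x^{-2})$. The integral of the fourth is $\sum_{n\ge2}(n^\theta-(n-1)^\theta)\,\mix(n)<\infty$.
\end{proof}

\section{Benchmark examples and comparison with the independent case}\label{sec:examples}

The marginal laws below are those of the three i.i.d.\ benchmarks in \cite{KZ25}.

\subsection{Light-tailed benchmark: exponential marginals}

\begin{proposition}[Exponential marginals]\label{prop:exp}
If $F$ is exponential with rate $\lambda$, then
\[
\frac{2.34}{\lambda}<\worst\E W_t<\frac{2.99}{\lambda},
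\qquad
\worst\PP\{W_t>x\}\sim\sqrt2\,e^{-\lambda x/2}\quad(x\to\infty).
\]
\end{proposition}

\begin{proof}
Here $\overline F_e(x)=e^{-\lambda x}$ and $L(u)=u+(1-u)\log(1-u)=u^2\chi(u)/2$, where
\[
\chi(u)=\sum_{n\ge0}\frac{2u^n}{(n+1)(n+2)}=\int_0^1\frac{2(1-y)}{1-uy}\,dy .
\]
Thus $w(u)=-\lambda^{-1}\log L(u)$ and
\[
\lambda\Lambda(F)=2+\log2-\int_0^1\log\chi(u)\,du .
\]
The function $\chi$ is log-convex, being a mixture of log-convex functions. Its values at $0$, $1/2$ and $1$ are $1$, $4-4\log2$ and $2$. The last integral therefore lies between $\log(4-4\log2)$ and $\frac12\log2$, which gives $2.34<\lambda\Lambda(F)<2.49$. Also $L(u)\sim u^2/2$ as $u\downarrow0$, so $p(x)\sim\sqrt2\,e^{-\lambda x/2}$. Apply \eqref{eq:mean} and \eqref{eq:tail}.
\end{proof}

\begin{remark}[Calibration]
For independent exponential times, Lorden's inequality gives $2/\lambda$ and the bound of \cite{KZ25} gives $3/\lambda$. The first constant fails under stationary dependence. The second holds for every stationary sequence with this marginal.
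\end{remark}

\subsection{Mixed benchmark: a law bounded away from zero}

\begin{proposition}[Marginals with a positive lower endpoint]
If $\xi_1\ge d>0$ almost surely, then
\[
\frac{\E\xi_1^2}{2\mu}\le\worst\E W_t\le\frac{\E\xi_1^2}{2d}+\frac\mu2 .
\]
\end{proposition}

\begin{proof}
Since $du\le I(u)\le\mu u$, we have $H/\mu\le p\le H/d$. Integrate and apply \eqref{eq:mean}.
\end{proof}

This covers the law with an atom at $d$ followed by an exponential tail.

\begin{remark}[Why the lower tail matters]
An exponential upper tail does not suffice by itself. Suppose $\overline F(x)\asymp e^{-\lambda x}$ as $x\to\infty$. Then $w(u)\asymp-\log I(u)$ as $u\downarrow0$. Since $\frac u2F^{-1}(u/2)\le I(u)\le uF^{-1}(u)$, it follows that $\Lambda(F)<\infty$ if and only if $\E\log^+(1/\xi_1)<\infty$.
\end{remark}

\subsection{Heavy-tailed benchmark: Pareto marginals}

Let $\overline F(x)=(1+x/b)^{-\alpha}$ for $x\ge0$, where $b>0$ and $\alpha>1$. For independent times, $\E W_t$ is bounded exactly when $\alpha>2$.

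\begin{proposition}[Pareto thresholds and the critical mixing exponent]\label{prop:pareto}
For this marginal law the following hold.
\begin{enumerate}
\item Let $\ell\ge1$. Every sequence in $\SF$ has $\sup_{t\ge0}\E W_t^\ell<\infty$ if and only if $\alpha>2\ell+1$. For the mean, the condition is $\alpha>3$.
\item Let $2<\alpha<3$. If a sequence in $\SF$ has $\mix(n)=O(n^{-r})$ for some $r>1/(\alpha-1)$, then $\sup_{t\ge0}\E W_t<\infty$.
\item Let $2<\alpha<3$. There is a sequence in $\SF$ with $\mix(n)=O(n^{-r})$ for every $r<1/(\alpha-1)$ and $\sup_{t\ge0}\E W_t=\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
We have $H(x)=b(\alpha-1)^{-1}(1+x/b)^{1-\alpha}$, and $F^{-1}(u)\sim bu/\alpha$ as $u\downarrow0$. Hence $I(u)\sim bu^2/(2\alpha)$ and
\[
p(x)\sim\Bigl(\frac{2\alpha}{\alpha-1}\Bigr)^{1/2}\Bigl(\frac xb\Bigr)^{-(\alpha-1)/2},\qquad x\to\infty .
\]
So $\E Z^\ell<\infty$ exactly when $\ell<(\alpha-1)/2$, and Theorem~\ref{thm:main}(4) gives (1).

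For (2), apply Theorem~\ref{thm:mixing} with $1/(\alpha-1)<\theta<\min\{r,1\}$.

For (3), put
\[
m_j=F(2^{j+1})-F(2^j)\asymp2^{-\alpha j},\qquad
k_j=\lceil j2^{(\alpha-1)j}\rceil,\qquad
u_j=\sum_{i\ge j}k_im_i\asymp j2^{-j}.
\]
Choose $j_0$ with $u_{j_0}<F(2^{j_0})$. For $j\ge j_0$, a word of type $j$ has $k_j$ short letters followed by one long letter, all independent. Each short letter has the law of $F^{-1}(U)$ with $U$ uniform on $(u_{j+1},u_j)$. The long letter has law $F$ conditioned on $(2^j,2^{j+1}]$. Give type $j$ the total mass $m_j$.

Since $k_jm_j=u_j-u_{j+1}$, these words use each quantile level in $(0,u_{j_0})\cup(F(2^{j_0}),1)$ exactly once. Use the remaining levels for one-letter words, and take the regenerative sequence. For $0<r<1/(\alpha-1)$,
\[
\sum_jm_j(k_j+1)^{1+r}\le C\sum_jj^{1+r}\,2^{((\alpha-1)r-1)j}<\infty,
\]
so Lemma~\ref{lem:regen} gives $\mix(n)=O(n^{-r})$.

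The short letters of a word of type $j$ have total duration $O(k_ju_j)=O(j^22^{(\alpha-2)j})$. As $\alpha<3$, this is at most $t_j:=2^{j-1}$ for large $j$. The index $1$ falls on one of these letters with probability $k_jm_j$. In that case the long interval begins by time $t_j$ and ends after time $2^j$. Hence $\E W_{t_j}\ge2^{j-1}k_jm_j\asymp j$, which is unbounded.
\end{proof}

\section{Conclusion}

For stationary positive inter-renewal times with a given marginal law of finite mean, Theorem~\ref{thm:main} determines the worst-case mean forward recurrence time and age to within $\mu/2$. The classical second-moment condition is replaced by the condition $\Lambda(F)<\infty$, which involves both tails of $F$. Corollary~\ref{cor:comparison} gives the corresponding criterion under two-sided marginal comparison, and Theorem~\ref{thm:nonstationary} shows that stationarity is essential.

We have not determined the exact supremum in \eqref{eq:mean} for general $F$, or the behaviour at the critical mixing exponent in Proposition~\ref{prop:pareto}. The results bound recurrence times only. Convergence of their laws needs further assumptions, since $\SF$ contains periodic sequences.

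\appendix

\section{Benchmark table}\label{app:table}

The table compares $\sup_{t\ge0}\E W_t$ for three classes of sequences with the same marginal law. The last two columns give the worst case over the class.

\begin{center}
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Marginal} & \textbf{Independent} & \textbf{Stationary} & \textbf{Unrestricted}\\
\hline
Exponential & $1/\lambda$ & between $2.34/\lambda$ and $2.99/\lambda$ & $\infty$\\
\hline
Atom at $d$, exponential tail & $\le\E\xi_1^2/\mu$ & $\le\E\xi_1^2/(2d)+\mu/2$ & $\infty$\\
\hline
Pareto & finite iff $\alpha>2$ & finite iff $\alpha>3$ & $\infty$\\
\hline
\end{tabular}
\end{center}

\end{document}
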